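\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.9cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand*{\cE}{\mathcal{E}}
\newcommand*{\cF}{\mathcal{F}}
\newcommand*{\cI}{\mathcal{I}}
\newcommand*{\cK}{\mathcal{K}}
\newcommand*{\cM}{\mathcal{M}}
\newcommand*{\cN}{\mathcal{N}}
\newcommand*{\cP}{\mathcal{P}}
\newcommand*{\cR}{\mathcal{R}}
\newcommand*{\cV}{\mathcal{V}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\St}{\mathrm{S}}
\newcommand*{\TPCP}{\mathrm{TPCP}}
\newcommand*{\MP}{\mathrm{MP}}
\newcommand*{\id}{\mathrm{id}}
\newcommand*{\tr}{\operatorname{tr}}
\newcommand*{\ket}[1]{|#1\rangle}
\newcommand*{\bra}[1]{\langle #1|}
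\newcommand*{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand*{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand*{\MD}{D_{\mathbb{M}}}
\newcommand*{\ci}{\mathrm{i}}
\newcommand*{\di}{\mathrm{d}}

\begin{document}

\title{Universal measure-and-prepare channels\\ and the loss of quantum relative entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If a quantum channel nearly preserves the relative entropy between two states $\rho$ and $\sigma$, then $\rho$ can nearly be recovered from the output. We show that the same hypothesis forces whatever leaks to the environment to be nearly classical. For every $\sigma$ and every channel between separable Hilbert spaces there is a \emph{measure-and-prepare} channel $\cE$, independent of $\rho$, such that the loss of relative entropy is at least the measured relative entropy between the state of the environment and $\cE(\rho)$. We deduce a quantitative no-broadcasting theorem: if a channel has $k\geq2$ outputs, the sum of their losses is at least $k-1$ times the measured relative entropy between $\rho$ and its image under one fixed measure-and-prepare channel. Both inequalities are free of dimensional factors and have optimal constants. They concern inputs without a quantum reference system, and the first one fails if such a system is included. Applications include a de Finetti theorem for channels in which a relative entropy replaces the dimension, and a lower bound on the private randomness generated by any Bell violation.
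\end{abstract}

\section{Introduction}

Let $\St(A)$ be the set of density operators on a separable Hilbert space $A$, and let $\TPCP(A,B)$ be the set of quantum channels from $A$ to $B$. A channel from $A$ to $C$ is a \emph{measure-and-prepare} channel if it has the form
\begin{align}
\cE(X)=\int \tr\bigl(X M(\di z)\bigr)\,\tau_z
\end{align}
for a positive operator-valued measure (POVM) $M$ on $A$ and states $\tau_z$ on $C$. We write $\MP(A,C)$ for the set of these channels. They are exactly the entanglement-breaking channels~\cite{HSR,HSW}, and composing one of them with any channel, on either side, gives another.

Fix $\sigma\in\St(A)$ and $\cN\in\TPCP(A,B)$. For a state $\rho$ with finite relative entropy $D(\rho\|\sigma)=\tr\rho(\log\rho-\log\sigma)$, the \emph{loss}
\begin{align}
\Delta_{\cN}(\rho):=D(\rho\|\sigma)-D\bigl(\cN(\rho)\|\cN(\sigma)\bigr)
\end{align}
is non-negative. All logarithms are natural. Petz showed that the loss vanishes exactly when $\cN$ is sufficient for $\{\rho,\sigma\}$, that is, when some channel undoes $\cN$ on both states~\cite{Petz86,Petz88}. Following~\cite{FR,Wilde}, Junge, Renner, Sutter, Wilde and Winter~\cite{JRSWW} found a recovery map $\cR_{\sigma,\cN}$, independent of $\rho$, that makes this statement quantitative. In the form later given by Sutter, Berta and Tomamichel for finite dimensions~\cite{SBT}, the inequality reads
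\begin{align}\label{eq_recovery}
\Delta_{\cN}(\rho)\geq \MD\bigl(\rho\,\|\,(\cR_{\sigma,\cN}\circ\cN)(\rho)\bigr)\ .
\end{align}
The \emph{measured relative entropy} $\MD$ is the supremum, over finite POVMs, of the relative entropy between the two outcome distributions. It is convex, lower semicontinuous and monotone under channels. With $F(\rho,\tau)=\norm{\sqrt\rho\sqrt\tau}_1$, it satisfies
\begin{align}\label{eq_pinsker}
\MD(\rho\|\tau)\geq-2\log F(\rho,\tau)
\qquad\text{and}\qquad
\MD(\rho\|\tau)\geq\tfrac12\norm{\rho-\tau}_1^2\ .
\end{align}

Recoverability is one half of the exact theory of sufficiency. The other half says what a sufficient channel can reveal to anybody else. By the structure theorem of Koashi and Imoto~\cite{KI} (see also~\cite{Lindblad,HJPW}), the environment of such a channel can learn only a classical variable: on the states in question, its output is reproduced by a measure-and-prepare channel. In particular, if two outputs of one channel are both sufficient, then the states survive a measurement. This is the no-broadcasting theorem~\cite{BCFJS}.

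It is natural to ask whether this second half is as robust as the first. There are two obstacles. The decomposition behind the exact proof is unstable, since states with small conditional mutual information can be far from every Markov chain~\cite{ILW,CSW}. Moreover, approximate recoverability does not suffice: a channel can have two outputs that both allow recovery with arbitrarily small error, while every measure-and-prepare channel fails almost completely (Proposition~\ref{prop_limits}). A dimension-independent answer must therefore use more about the loss than the existence of a good recovery map.

\paragraph{Result.} For every $\sigma$ and every channel $\cN$ with complementary channel $\cN^c$, we show that there is a measure-and-prepare channel $\cE$ such that
\begin{align}\label{eq_intro1}
\Delta_{\cN}(\rho)\geq\MD\bigl(\cN^c(\rho)\,\|\,\cE(\rho)\bigr)
\end{align}
for all $\rho$ with $D(\rho\|\sigma)<\infty$. If $\cN_1,\dots,\cN_k$ are the marginals of a channel with $k\geq2$ outputs, we also obtain a measure-and-prepare channel $\cF$ such that, for the same states,
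\begin{align}\label{eq_intro2}
\sum_{j=1}^k\Delta_{\cN_j}(\rho)\geq(k-1)\,\MD\bigl(\rho\,\|\,\cF(\rho)\bigr)\ .
\end{align}
Like the recovery map in~\eqref{eq_recovery}, the channels $\cE$ and $\cF$ are \emph{universal}: they do not depend on $\rho$. The constants $1$ and $k-1$ are optimal. Precise statements are given in Theorems~\ref{thm_leak} and~\ref{thm_broadcast}, and their limits in Proposition~\ref{prop_limits}.

\paragraph{History of the problem.} Dimension-independent tradeoffs between information and disturbance are known when a whole subspace, or a given algebra, is protected in the presence of a reference system~\cite{KSW,BO}. For a general family of states no such algebra is available. Lemm and Wilde~\cite{LW} used~\cite{JRSWW} to constrain approximate broadcasting; their main inequalities assume that $\sigma$ is mapped to a product state. Seshadreesan and Wilde~\cite{SW} obtained a measure-and-prepare approximation assuming that some \emph{measurement} has small loss. In~\eqref{eq_intro1} and~\eqref{eq_intro2}, the existence of a suitable measurement is the conclusion.

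Measurements can also be extracted from many approximate copies by de Finetti arguments. In trace distance, the resulting bounds depend on a dimension or on an energy constraint~\cite{LiWinter18,BPH,QR,Knott}; see~\cite{Piani} for a survey. Dimension-independent bounds on the distance to \emph{separable states} are known for restricted measurements~\cite{BCY,LiWinter14,BT24}, and recently in trace distance for the conditional entanglement of mutual information~\cite{CEMI}. Separability is automatic for a classically labelled family of states, whereas the existence of one measure-and-prepare channel for the whole family is not.

\section{Main results}

\begin{theorem}\label{thm_leak}
Let $A$, $B$ and $C$ be separable Hilbert spaces, let $\sigma\in\St(A)$, and let $\cV\in\TPCP(A,B\otimes C)$ have marginals $\cN_B=\tr_C\circ\cV$ and $\cN_C=\tr_B\circ\cV$. There exists $\cE\in\MP(A,C)$, depending only on $\sigma$ and $\cV$, such that for all $\rho\in\St(A)$
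\begin{align}\label{eq_leak}
D(\rho\|\sigma)\geq D\bigl(\cN_B(\rho)\|\cN_B(\sigma)\bigr)+\MD\bigl(\cN_C(\rho)\,\|\,\cE(\rho)\bigr)\ .
\end{align}
\end{theorem}

\begin{theorem}\label{thm_broadcast}
Let $k\geq2$, let $A,B_1,\dots,B_k$ be separable Hilbert spaces, let $\sigma\in\St(A)$, and let $\cV\in\TPCP(A,B_1\otimes\dots\otimes B_k)$ have marginals $\cN_1,\dots,\cN_k$. There exists $\cF\in\MP(A,A)$, depending only on $\sigma$ and $\cV$, such that for all $\rho\in\St(A)$
\begin{align}\label{eq_broadcast}
k\,D(\rho\|\sigma)\geq\sum_{j=1}^kD\bigl(\cN_j(\rho)\|\cN_j(\sigma)\bigr)+(k-1)\,\MD\bigl(\rho\,\|\,\cF(\rho)\bigr)\ .
\end{align}
\end{theorem}

\begin{remark}
Choosing $\rho=\sigma$ shows that $\cE(\sigma)=\cN_C(\sigma)$ and $\cF(\sigma)=\sigma$. For $k=2$, Theorem~\ref{thm_broadcast} and~\eqref{eq_pinsker} give
\begin{align}
F\bigl(\rho,\cF(\rho)\bigr)^2\geq\exp\bigl(-\Delta_{\cN_1}(\rho)-\Delta_{\cN_2}(\rho)\bigr)\ .
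\end{align}
Thus all states for which two observers each lose little relative entropy can be stored, by the same procedure, in a classical memory. Neither the number of these states nor the dimension enters.
\end{remark}

\begin{remark}[Form of the channel]
Suppose that $A=B\otimes C$ is finite-dimensional, $\cV$ is the identity channel and $\sigma>0$. The proof gives
\begin{align}\label{eq_form}
\cE(X)=\int_\R\di t\,\beta_0(t)\int\di\mu(a,b,c)\ \bra a\sigma^{-\frac12-\frac{\ci t}4}X\sigma^{-\frac12+\frac{\ci t}4}\ket a\ \proj c\ .
\end{align}
Here $\beta_0(t)=\frac\pi2(\cosh(\pi t)+1)^{-1}$ is the probability density of~\cite{JRSWW}, and $\mu$ is a coupling of pure-state ensembles for $\sigma$, $\sigma_B$ and $\sigma_C$. The coupling comes from a separation argument, and we have no closed formula for it.
\end{remark}

A channel $\cN$ is \emph{$\varepsilon$-sufficient} for a family of states if one channel $\cR$ achieves $\frac12\norm{\rho-(\cR\circ\cN)(\rho)}_1\leq\varepsilon$ on the whole family. The following statements are proved in Appendix~\ref{app_limits}.

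\begin{proposition}[Limits of the theorems]\label{prop_limits}\
\begin{enumerate}
\item Neither the remainder term in~\eqref{eq_leak} nor, for any $k$, the one in~\eqref{eq_broadcast} can be multiplied by a constant larger than one, even if $\MD$ is weakened to $-2\log F$.
\item In~\eqref{eq_leak}, $\MD$ cannot be replaced by any positive constant multiple of $D$, even for qubits.
\item Let $R$ be a quantum reference system. Inequality~\eqref{eq_leak} does not extend to the pair $(\rho_{RA},\rho_R\otimes\sigma)$, with $\cE$ acting on $A$ and $\MD$ evaluated on $R\otimes C$, even if the remainder is multiplied by an arbitrarily small positive constant.
\item For every $\varepsilon>0$ there are a family of states and a channel whose two marginals $\cN_B$, $\cN_C$ are both $\varepsilon$-sufficient for it, with the following property. For all $\cE\in\MP(A,C)$ and $\cF\in\MP(A,A)$, the infima of $F(\cN_C(\rho),\cE(\rho))$ and of $F(\rho,\cF(\rho))$ over the family are at most $\varepsilon$.
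\end{enumerate}
\end{proposition}

The proof of the theorems has four steps. We first bound the correlations of a tripartite state by an average over product vectors with prescribed marginals. Combined with a multivariate trace inequality, this gives Theorem~\ref{thm_leak} for positive definite matrices. A tensor power argument then joins that result to the recovery map of~\cite{JRSWW} and gives Theorem~\ref{thm_broadcast}. The last step removes the restrictions on rank and dimension.

\section{Proof of Theorems~\ref{thm_leak} and~\ref{thm_broadcast}}

In Steps 1--3 all spaces are finite-dimensional. The set $\MP(A,C)$ is then convex and compact, and finitely many outcomes suffice for each of its elements. We use two known results.

\begin{lemma}[\cite{BFT}]\label{lem_var}
For states $\rho$ and $\tau$,
\begin{align}
\MD(\rho\|\tau)=\sup_{\omega>0}\bigl\{\tr\rho\log\omega-\log\tr\tau\omega\bigr\}\ .
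\end{align}
\end{lemma}

\begin{lemma}[\cite{SBT}]\label{lem_GT}
For a state $\rho$ and positive definite operators $P_1,\dots,P_m$,
\begin{align}
\tr\rho\Bigl(2\sum_j\log P_j-\log\rho\Bigr)
&\leq\log\tr\exp\Bigl(2\sum_j\log P_j\Bigr)\notag\\
&\leq\int_\R\di t\,\beta_0(t)\log\norm{P_1^{1+\ci t}\cdots P_m^{1+\ci t}}_2^2\ .
\end{align}
\end{lemma}

The first inequality in Lemma~\ref{lem_GT} is the Gibbs variational principle. The second is the multivariate Golden--Thompson inequality for the Hilbert--Schmidt norm.

\subsection*{Step 1: An ensemble of product vectors}

The proof of the next lemma tests an eigenvector against the product vector closest to it. This device is familiar from area laws~\cite{ALV} and from de Finetti theorems~\cite{JWX}. For our purpose the ensemble must have exactly the right marginals, must serve all observables at once, and must allow the weights $G_j$.

\begin{lemma}\label{lem_ensemble}
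Let $\Omega$ be a state on $H_1\otimes H_2\otimes H_3$ with marginals $\Omega_j$, and let $G_j>0$ commute with $\Omega_j$. There is a probability measure $\mu$ on triples $u=(u_1,u_2,u_3)$ of unit vectors such that
\begin{align}\label{eq_marginals}
\int\di\mu(u)\,\proj{u_j}=\Omega_j\qquad(j=1,2,3)
\end{align}
and, for all Hermitian $X_1,X_2,X_3$,
\begin{align}\label{eq_ensemble}
\tr\Omega\,(X_1\otimes X_2\otimes X_3)\leq\int\di\mu(u)\prod_{j=1}^3\norm{G_j^{-1}X_jG_ju_j}\ .
\end{align}
\end{lemma}

\begin{proof}
Fix finitely many Hermitian triples $(X^\ell_1,X^\ell_2,X^\ell_3)$, $\ell=1,\dots,m$. Let $e_\ell$ denote the left-hand side of~\eqref{eq_ensemble} for the $\ell$-th triple, and let $g_\ell(u)$ denote the integrand on the right. We claim that for all $\theta_\ell\geq0$ and all Hermitian $L_j$ on $H_j$ there is a triple $u$ with
\begin{align}\label{eq_claim}
\sum_\ell\theta_\ell e_\ell+\sum_j\tr\Omega_jL_j\leq\sum_\ell\theta_\ell\,g_\ell(u)+\sum_j\bra{u_j}L_j\ket{u_j}\ .
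\end{align}

In an eigenbasis of $G_j$, the map $K\mapsto\frac12(G_jKG_j^{-1}+G_j^{-1}KG_j)$ multiplies $K$ entrywise by a symmetric matrix with positive entries. Hence there is a Hermitian $K_j$ that is mapped to $L_j$. Since $G_j$ commutes with $\Omega_j$, we have $\tr\Omega_jK_j=\tr\Omega_jL_j$. The left-hand side of~\eqref{eq_claim} is therefore at most the largest eigenvalue $\lambda$ of the Hermitian operator
\begin{align}
T=\sum_\ell\theta_\ell\,X_1^\ell\otimes X_2^\ell\otimes X_3^\ell+K_1+K_2+K_3\ ,
\end{align}
where $K_j$ acts on the $j$-th factor.

Let $\psi$ be an eigenvector for $\lambda$, and put $G=G_1\otimes G_2\otimes G_3$ and $\phi=G\psi$. Choose unit vectors $u_j$ such that $\ket u=\ket{u_1\otimes u_2\otimes u_3}$ maximizes $|\langle u|\phi\rangle|$, and rescale $\psi$ so that $\langle u|\phi\rangle=1$. Then
\begin{align}\label{eq_injective}
|\langle v_1\otimes v_2\otimes v_3|\phi\rangle|\leq\norm{v_1}\norm{v_2}\norm{v_3}
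\end{align}
for all vectors $v_j$. The vector $(\id\otimes\bra{u_2\otimes u_3})\phi\in H_1$ has norm at most one by~\eqref{eq_injective}, and its inner product with $u_1$ is one. It therefore equals $u_1$. The same holds for the other two factors, and consequently
\begin{align}
\operatorname{Re}\,\bra uGK_jG^{-1}\ket\phi=\operatorname{Re}\,\bra{u_j}G_jK_jG_j^{-1}\ket{u_j}=\bra{u_j}L_j\ket{u_j}\ .
\end{align}
Applying~\eqref{eq_injective} with $v_j=G_j^{-1}X_j^\ell G_ju_j$ gives
\begin{align}
\bigl|\bra uG(X_1^\ell\otimes X_2^\ell\otimes X_3^\ell)G^{-1}\ket\phi\bigr|\leq g_\ell(u)\ .
\end{align}
Since $\lambda=\bra uGTG^{-1}\ket\phi$, the last two displays prove~\eqref{eq_claim}.

As $\mu$ ranges over all probability measures, the points
\begin{align}
\Bigl(\bigl({\textstyle\int} g_\ell\,\di\mu-e_\ell\bigr)_\ell\,,\ \bigl({\textstyle\int}\proj{u_j}\,\di\mu-\Omega_j\bigr)_j\Bigr)
\end{align}
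form a compact convex subset of a finite-dimensional real vector space. Suppose that it is disjoint from the closed cone $[0,\infty)^m\times\{0\}$. Then some linear functional $(\theta,L)$ is non-negative on the cone, so that $\theta_\ell\geq0$, and strictly negative on the set. Evaluating it on point masses contradicts~\eqref{eq_claim}.

Thus some $\mu$ satisfies~\eqref{eq_marginals} and the $m$ chosen instances of~\eqref{eq_ensemble}. Each condition is weakly closed, and the set of probability measures on a compact space is weakly compact. The finite intersection property now yields a measure satisfying all conditions.
\end{proof}

\subsection*{Step 2: Theorem~\ref{thm_leak} for positive definite states}

From now on we abbreviate $D_S=D(\rho_S\|\sigma_S)$ for a subsystem $S$.

\begin{lemma}\label{lem_leak}
For every positive definite state $\sigma$ on $B\otimes C$ there is $\cE\in\MP(B\otimes C,C)$ such that all positive definite states $\rho$ satisfy
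\begin{align}
\MD\bigl(\rho_C\|\cE(\rho)\bigr)\leq D_{BC}-D_B\ .
\end{align}
\end{lemma}

\begin{proof}
Write $\sigma=\sum_is_i\proj i$ and let $\ket\Omega=\sum_i\sqrt{s_i}\,\ket i\otimes\ket i\in A'\otimes(B\otimes C)$, where $A'$ is a copy of $B\otimes C$. Transposes and complex conjugates refer to the basis $\ket i$. Then
\begin{align}
\bra\Omega X^{\mathsf T}\otimes Z\ket\Omega=\tr\sigma^{\frac12}X\sigma^{\frac12}Z\ .
\end{align}
We apply Lemma~\ref{lem_ensemble} to the systems $A'$, $B$, $C$ with
\begin{align}
G_1=\sigma^{-\frac14},\qquad G_2=\sigma_B^{-\frac14},\qquad G_3=\id_C\ ,
\end{align}
and write $(a,b,c)=(\overline{u_1},u_2,u_3)$. Under $\mu$, the averages of $\proj a$, $\proj b$ and $\proj c$ are $\sigma$, $\sigma_B$ and $\sigma_C$. Hence $\sigma^{-1/2}\proj a\sigma^{-1/2}\di\mu$ is a POVM, and
\begin{align}
\cE_0(X):=\int\di\mu\ \bra a\sigma^{-\frac12}X\sigma^{-\frac12}\ket a\ \proj c
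\end{align}
is a measure-and-prepare channel that depends only on $\sigma$.

Let $\xi$ be a state on $B\otimes C$, let $\zeta$ be a state on $B$, and let $\omega>0$ act on $C$. In~\eqref{eq_ensemble} we choose
\begin{align}
X_1=\bigl(\sigma^{-\frac14}\xi^{\frac12}\sigma^{-\frac14}\bigr)^{\mathsf T},\qquad
X_2=\sigma_B^{-\frac14}\zeta^{\frac12}\sigma_B^{-\frac14},\qquad
X_3=\omega^{\frac12}\ .
\end{align}
This gives
\begin{align}
&\tr\Bigl[\sigma^{\frac14}\xi^{\frac12}\sigma^{\frac14}\bigl(\sigma_B^{-\frac14}\zeta^{\frac12}\sigma_B^{-\frac14}\otimes\omega^{\frac12}\bigr)\Bigr]\notag\\
&\qquad\leq\int\di\mu\ \bigl\|\xi^{\frac12}\sigma^{-\frac12}a\bigr\|\,\bigl\|\zeta^{\frac12}\sigma_B^{-\frac12}b\bigr\|\,\bigl\|\omega^{\frac12}c\bigr\|
\leq\bigl(\tr\omega\,\cE_0(\xi)\bigr)^{\frac12}\ .\label{eq_key}
\end{align}
The last step is the Cauchy--Schwarz inequality, with the factor involving $b$ separated from the other two, together with $\int\di\mu\,\|\zeta^{1/2}\sigma_B^{-1/2}b\|^2=\tr\zeta=1$.

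Next we use Lemma~\ref{lem_GT} with
\begin{align}
P_1=\rho^{\frac14},\qquad P_2=\sigma^{\frac14},\qquad P_3=\sigma_B^{-\frac14}\otimes\id_C,\qquad P_4=\rho_B^{\frac14}\otimes\omega^{\frac14}\ .
\end{align}
Its left-hand side equals $\frac12(\tr\rho_C\log\omega-D_{BC}+D_B)$. On the right, the outer unitaries $P_1^{\ci t}$ and $P_4^{\ci t}$ do not affect the norm. The squared norm is then exactly the trace on the left of~\eqref{eq_key} for the states
\begin{align}
\xi_t=\sigma^{-\frac{\ci t}4}\rho\,\sigma^{\frac{\ci t}4}\qquad\text{and}\qquad\zeta_t=\sigma_B^{-\frac{\ci t}4}\rho_B\,\sigma_B^{\frac{\ci t}4}\ .
\end{align}
By~\eqref{eq_key} and concavity of the logarithm,
\begin{align}
\tr\rho_C\log\omega-(D_{BC}-D_B)\leq\int_\R\di t\,\beta_0(t)\log\tr\omega\,\cE_0(\xi_t)\leq\log\tr\omega\,\cE(\rho)\ ,
\end{align}
where $\cE$ is the channel~\eqref{eq_form}. It depends on neither $\rho$ nor $\omega$, so Lemma~\ref{lem_var} completes the proof.
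\end{proof}

\subsection*{Step 3: Theorem~\ref{thm_broadcast} for positive definite states}

We would like to simulate one output by Lemma~\ref{lem_leak} and then recover the input from the simulated output. The recovery step needs a bound in $D$, while Lemma~\ref{lem_leak} provides one in $\MD$. On many copies the difference is negligible, and the following product rule lets us return to a single copy. Rules of this kind are known for quantum benchmarks~\cite{CX}, and a similar one was used for recovery maps in~\cite{BT16}.

\begin{lemma}\label{lem_product}
Let $p$ be a probability distribution on a finite set, let $\rho_x,\omega_x\geq0$ act on $A$, and define
\begin{align}\label{eq_h}
h=\max_{\cF\in\MP(A,A)}\sum_xp_x\tr\omega_x\cF(\rho_x)\ .
\end{align}
For a string $\mathbf x=(x_1,\dots,x_n)$, let $p_{\mathbf x}$, $\rho_{\mathbf x}$ and $\omega_{\mathbf x}$ denote the corresponding products and tensor products. Then every $\cF_n\in\MP(A^{\otimes n},A^{\otimes n})$ satisfies $\sum_{\mathbf x}p_{\mathbf x}\tr\omega_{\mathbf x}\cF_n(\rho_{\mathbf x})\leq h^n$.
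\end{lemma}

\begin{proof}
Put $\cK(\gamma)=\sum_xp_x\tr(\omega_x\gamma)\rho_x$. For finitely many states $\gamma_z$, the duality theorem for state discrimination~\cite{YKL} says that
\begin{align}
\min\{\tr W:W\geq\cK(\gamma_z)\text{ for all }z\}=\max_{\text{POVM }M}\sum_z\tr M_z\cK(\gamma_z)\ .
\end{align}
The right-hand side is at most $h$. Since $\{W\geq0:\tr W\leq h\}$ is compact, it contains one operator $W$ with $\cK(\gamma)\leq(\tr\gamma)W$ for all $\gamma\geq0$.

We show by induction that $\cK^{\otimes n}(\gamma)\leq(\tr\gamma)W^{\otimes n}$ for all $\gamma\geq0$ on $A^{\otimes n}$. Let $\gamma^{(1)}$ be the first marginal of $\gamma$, and let $\gamma_x=\tr_1[(\omega_x\otimes\id)\gamma]\geq0$. Then
\begin{align}
\cK^{\otimes n}(\gamma)=\sum_xp_x\,\rho_x\otimes\cK^{\otimes(n-1)}(\gamma_x)\leq\cK(\gamma^{(1)})\otimes W^{\otimes(n-1)}\leq(\tr\gamma)W^{\otimes n}\ .
\end{align}
If $\cF_n$ measures $M$ and prepares $\gamma_z$, the sum in the statement equals $\sum_z\tr M_z\cK^{\otimes n}(\gamma_z)$, which is at most $(\tr W)^n$.
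\end{proof}

\begin{lemma}\label{lem_chain}
For every positive definite state $\sigma$ on $A=B\otimes C\otimes E$ there is $\cF\in\MP(A,A)$ such that all positive definite states $\rho$ satisfy
\begin{align}
\MD\bigl(\rho\|\cF(\rho)\bigr)\leq\Gamma(\rho):=(D_A-D_C)+(D_{BC}-D_B)\ .
\end{align}
\end{lemma}

\begin{proof}
The recovery channel of~\cite{JRSWW} for the partial trace onto $C$ is
\begin{align}
\cR_\sigma(X)=\int_\R\di t\,\beta_0(t)\,\sigma^{\frac{1+\ci t}2}\Bigl(\sigma_C^{-\frac{1+\ci t}2}X\sigma_C^{-\frac{1-\ci t}2}\otimes\id_{BE}\Bigr)\sigma^{\frac{1-\ci t}2}\ .
\end{align}
Let $\omega>0$ act on $A$, and let $\tau>0$ be a state on $C$. As in~\cite{SBT}, Lemma~\ref{lem_GT} applied to $\omega^{1/2}$, $\sigma^{1/2}$, $\sigma_C^{-1/2}$, $\tau^{1/2}$ gives
\begin{align}\label{eq_chain}
\log\tr\omega\,\cR_\sigma(\tau)\geq\tr\rho\log\omega-(D_A-D_C)-D(\rho_C\|\tau)\ .
\end{align}

Call a pair $(\rho,\omega)$, consisting of a positive definite state and a positive definite operator, \emph{normalized} if $\tr\rho\log\omega=\Gamma(\rho)$. The expression in Lemma~\ref{lem_var} is invariant under rescaling $\omega$. So we need a channel $\cF$ with $\tr\omega\cF(\rho)\geq1$ for all normalized pairs. By compactness it is enough to treat finitely many pairs $(\rho_x,\omega_x)$. By the minimax theorem it is then enough to show, for each distribution $p$, that the number $h$ in~\eqref{eq_h} is at least one.

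Let $d=\dim C$, let $\cE_n$ be the channel of Lemma~\ref{lem_leak} for $\sigma_{BC}^{\otimes n}$, and define
\begin{align}
\cE_n'(X)=\tfrac12\cE_n(X)+\tfrac12(\tr X)\,d^{-n}\id\ ,\qquad
\cF_n=\cR_{\sigma^{\otimes n}}\circ\cE_n'\circ\tr_{E^{\otimes n}}\ .
\end{align}
Both are measure-and-prepare channels. Fix a string $\mathbf x$. In the rest of this proof, $\rho=\rho_{\mathbf x}$ and $\omega=\omega_{\mathbf x}$, system labels refer to $n$ copies, and the reference state is $\sigma^{\otimes n}$. By additivity, the pair $(\rho,\omega)$ is normalized.

We compare $D$ with $\MD$ by pinching~\cite{HP}. The spectrum of $\tau=\cE_n'(\rho_{BC})$ lies in $[\frac12d^{-n},1]$. Rounding every eigenvalue down to an integer power of two produces an operator $\hat\tau$ with
\begin{align}
\tfrac14\cE_n(\rho_{BC})\leq\hat\tau\leq\tau
\end{align}
and with at most $v_n=n\lceil\log_2d\rceil+2$ distinct eigenvalues. Let $\cP$ be the pinching onto its eigenspaces, so that $\rho_C\leq v_n\cP(\rho_C)$. Then
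\begin{align}
D(\rho_C\|\tau)\leq D(\rho_C\|\hat\tau)&=D\bigl(\rho_C\|\cP(\rho_C)\bigr)+D\bigl(\cP(\rho_C)\|\hat\tau\bigr)\notag\\
&\leq\log v_n+\log4+\MD\bigl(\rho_C\|\cE_n(\rho_{BC})\bigr)\notag\\
&\leq\log(4v_n)+D_{BC}-D_B\ .
\end{align}
For the second line we measured in a common eigenbasis of $\cP(\rho_C)$ and $\hat\tau$. The third line is Lemma~\ref{lem_leak}.

Inserting this into~\eqref{eq_chain} shows that $\tr\omega_{\mathbf x}\cF_n(\rho_{\mathbf x})\geq1/(4v_n)$ for every $\mathbf x$. Lemma~\ref{lem_product} now gives $h^n\geq1/(4v_n)$ for all $n$. As $v_n$ grows at most linearly, $h\geq1$.
\end{proof}

Now let $A=B_1\otimes\dots\otimes B_k$ and $\sigma>0$. For $j=2,\dots,k$, apply Lemma~\ref{lem_chain} with $B=B_1\cdots B_{j-1}$, $C=B_j$ and $E=B_{j+1}\cdots B_k$. Call the resulting channel $\cF^{(j)}$, and let $\cF$ be the average of these $k-1$ channels. By convexity of $\MD$, every positive definite state $\rho$ satisfies
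\begin{align}
(k-1)\,\MD\bigl(\rho\|\cF(\rho)\bigr)
&\leq\sum_{j=2}^k\bigl(D_A-D_{B_j}+D_{B_1\cdots B_j}-D_{B_1\cdots B_{j-1}}\bigr)\notag\\
&=kD_A-\sum_{j=1}^kD_{B_j}\ .\label{eq_finite}
\end{align}

\subsection*{Step 4: General channels and separable Hilbert spaces}

We treat both theorems together, writing $(B_1,B_2)=(B,C)$ for the first.

We may assume that $A=B_1\otimes\dots\otimes B_k$ and that $\cV$ is the identity. To see this, take a Stinespring isometry $U$ for $\cV$ and add its environment to $B_1$. This can only increase the relative entropy at the first output, and it leaves the other outputs unchanged. Given $\cE$ and $\cF$ for the state $U\sigma U^\dagger$, we precompose both with $U(\cdot)U^\dagger$. We also follow $\cF$ by a channel that inverts $U$ on its range, which does not increase $\MD$.

On each $B_j$, choose non-zero finite-rank projectors $\Pi_n$ increasing to the identity, and define the channel
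\begin{align}
\Lambda_{n,j}(X)=\bigl(1-\tfrac1n\bigr)\Pi_nX\Pi_n+\tr\Bigl[X-\bigl(1-\tfrac1n\bigr)\Pi_nX\Pi_n\Bigr]\frac{\Pi_n}{\tr\Pi_n}\ .
\end{align}
Let $\Lambda_n=\bigotimes_j\Lambda_{n,j}$. This channel sends every state to a positive definite state on a finite-dimensional tensor product, and $\Lambda_n(X)\to X$ in trace norm for every trace-class $X$.

Apply Lemma~\ref{lem_leak} and~\eqref{eq_finite} to $\Lambda_n(\sigma)$, and precompose the resulting channels with $\Lambda_n$. By data processing, we obtain measure-and-prepare channels $\cE_n$ and $\cF_n$ such that for all $\rho$
\begin{align}
D(\rho\|\sigma)&\geq D\bigl(\Lambda_{n,1}(\rho_B)\|\Lambda_{n,1}(\sigma_B)\bigr)+\MD\bigl(\Lambda_{n,2}(\rho_C)\|\cE_n(\rho)\bigr)\ ,\label{eq_approx1}\\
kD(\rho\|\sigma)&\geq\sum_jD\bigl(\Lambda_{n,j}(\rho_{B_j})\|\Lambda_{n,j}(\sigma_{B_j})\bigr)+(k-1)\MD\bigl(\Lambda_n(\rho)\|\cF_n(\rho)\bigr)\ .\label{eq_approx2}
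\end{align}
Choosing $\rho=\sigma$ shows that $\cE_n(\sigma)=\Lambda_{n,2}(\sigma_C)$ and $\cF_n(\sigma)=\Lambda_n(\sigma)$. Both sequences converge in trace norm.

We extract limits by the compactness argument of~\cite{SH}. Let $\Omega$ be the purification of $\sigma$ used in Step 2. Both marginals of the states $(\cI\otimes\cE_n)(\proj\Omega)$ converge. Hence, for each $\delta>0$, a single finite-rank projector has expectation at least $1-\delta$ in all of these states, and so they have a subsequence that converges in trace norm. Along it, $\cE_n(\ket i\!\bra{i'})$ converges for all eigenvectors $\ket i,\ket{i'}$ in the support of $\sigma$.

Channels are contractions, so $\cE_n(X)$ converges for every trace-class $X$ on this support. The limit $\cE$ is a channel. It is entanglement breaking because the set of separable states is closed, and hence it is a measure-and-prepare channel~\cite{HSW}. We extend it to $A$ by first measuring the support projector of $\sigma$ and preparing a fixed state if that test fails. The same argument produces $\cF$.

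If $\rho$ is supported within the support of $\sigma$, lower semicontinuity of $D$ and $\MD$ turns~\eqref{eq_approx1} and~\eqref{eq_approx2} into~\eqref{eq_leak} and~\eqref{eq_broadcast}. For all other $\rho$ we have $D(\rho\|\sigma)=\infty$. This proves both theorems.\qed

\section{Classical remainder terms for other entropy inequalities}

The conditional mutual information $I(R:C|B)$ bounds the relative entropy distance of $\rho_{RC}$ from the separable states under one-way local measurements~\cite{LiWinter14,BT24}. Theorem~\ref{thm_leak} gives a universal version of this fact. The separable state can be produced from $\rho_{RBC}$ without touching $R$, by a procedure that depends only on $\rho_{BC}$. Define
\begin{align}
D_{R\to C}(\rho\|\tau)=\sup_{\cM}\MD\bigl((\cM\otimes\cI_C)(\rho)\,\|\,(\cM\otimes\cI_C)(\tau)\bigr)\ ,
\end{align}
where $\cM$ ranges over measurement channels on $R$ with finitely many outcomes.

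\begin{corollary}[Strong subadditivity]\label{cor_SSA}
Let $R$, $B$ and $C$ be finite-dimensional. For every state $\sigma$ on $B\otimes C$ there is $\cE\in\MP(B\otimes C,C)$ such that all states $\rho_{RBC}$ with $\rho_{BC}=\sigma$ satisfy
\begin{align}
I(R:C|B)_\rho\geq D_{R\to C}\bigl(\rho_{RC}\,\|\,(\cI_R\otimes\cE)(\rho_{RBC})\bigr)\ .
\end{align}
\end{corollary}

\begin{proof}
Suppose that a measurement of $R$ gives the outcome $X=x$ with probability $p_x$ and leaves $BC$ in the state $\rho^x$. By data processing and Theorem~\ref{thm_leak},
\begin{align}
I(R:C|B)\geq I(X:C|B)&=\sum_xp_x\bigl[D(\rho^x\|\sigma)-D(\rho_B^x\|\sigma_B)\bigr]\notag\\
&\geq\sum_xp_x\,\MD\bigl(\rho_C^x\|\cE(\rho^x)\bigr)\ .
\end{align}
Joint convexity of $\MD$ gives the claim.
\end{proof}

The next statement concerns a system whose information is spread over many observers, as in quantum Darwinism~\cite{BPH,QR,Knott}. It requires no assumption on the losses.

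\begin{corollary}[Many observers]\label{cor_many}
In the setting of Theorem~\ref{thm_broadcast} there are channels $\cE_j\in\MP(A,B_j)$ such that for all $\rho\in\St(A)$
\begin{align}\label{eq_many}
\sum_{j=1}^k\MD\bigl(\cN_j(\rho)\|\cE_j(\rho)\bigr)\leq D(\rho\|\sigma)\ .
\end{align}
If all marginals equal the same channel $\cN$, then a single measure-and-prepare channel $\cE$ satisfies, for all $\rho\in\St(A)$,
\begin{align}\label{eq_definetti}
\tfrac12\norm{\cN(\rho)-\cE(\rho)}_1\leq\sqrt{\frac{D(\rho\|\sigma)}{2k}}\ .
\end{align}
\end{corollary}

\begin{proof}
Let $\cV_j$ be the marginal of $\cV$ on $B_1\cdots B_j$, and set $d_j=D(\cV_j(\rho)\|\cV_j(\sigma))$ and $d_0=0$. We may assume that $D(\rho\|\sigma)<\infty$. Apply Theorem~\ref{thm_leak} to the state $\cV_j(\sigma)$ and the identity channel, with $B=B_1\cdots B_{j-1}$ and $C=B_j$, and precompose the result with $\cV_j$. This bounds the $j$-th term of~\eqref{eq_many} by $d_j-d_{j-1}$. The sum telescopes to $d_k\leq D(\rho\|\sigma)$. For~\eqref{eq_definetti}, average the channels $\cE_j$ and use convexity and~\eqref{eq_pinsker}.
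\end{proof}

For a family of $m$ states we may take $\sigma$ to be their uniform mixture. The error in~\eqref{eq_definetti} is then at most $\sqrt{(\log m)/(2k)}$, even in infinite dimensions. Unlike the diamond norm bounds in~\cite{BPH,QR}, this estimate does not include a reference system.

\section{Private randomness from Bell violations}

Suppose that Alice holds $R$, Bob holds $C$, and an adversary holds $B$, where the three spaces are separable and the joint state is $\rho_{RBC}$. Alice and Bob perform measurements labelled $x$ and $y$, with finitely many outcomes $r$ and $c$, and observe the distributions $P_{xy}(r,c)$. Let $H_x(r|B)$ be the von Neumann entropy of Alice's outcome for the setting $x$, conditioned on $B$. A family $Q_{xy}$ is \emph{local} if $Q_{xy}(r,c)=\int\di\nu(z)\,q(r|x,z)\,q'(c|y,z)$ for a probability measure $\nu$ and conditional distributions $q$, $q'$.

\begin{corollary}\label{cor_Bell}
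There is a local family $Q$ such that, for all settings $x$ and $y$,
\begin{align}
H_x(r|B)\geq D(P_{xy}\|Q_{xy})\ .
\end{align}
\end{corollary}

\begin{proof}
Let $\cE$ be the channel of Theorem~\ref{thm_leak} for $\sigma=\rho_{BC}$ and the identity channel. Let $Q$ be the statistics of the same measurements on $(\cI_R\otimes\cE)(\rho_{RBC})$. This state is separable, so $Q$ is local.

Fix $x$. Let $p_r$ be the probability of Alice's outcome $r$, and let $\rho^r$ be the conditional state on $BC$. Since $p_r\rho^r\leq\sigma$, we have $D(\rho^r\|\sigma)\leq-\log p_r$. Therefore
\begin{align}
H_x(r|B)=\sum_rp_r\bigl[-\log p_r-D(\rho_B^r\|\sigma_B)\bigr]\geq\sum_rp_r\,\MD\bigl(\rho_C^r\|\cE(\rho^r)\bigr)\ .
\end{align}
Using Bob's measurement $y$ in each term bounds the last sum below by $D(P_{xy}\|Q_{xy})$.
\end{proof}

Averaging over any distribution of settings shows that the private randomness, with the settings known to the adversary, is at least the relative entropy distance from $P$ to the local set. This distance is the \emph{statistical strength} of the Bell test~\cite{DGG}. For example, if a game with classical value $w_0$ is won with probability $w\geq w_0$, the average of $H_x(r|B)$ is at least
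\begin{align}
w\log\frac w{w_0}+(1-w)\log\frac{1-w}{1-w_0}\ ,
\end{align}
whatever the numbers of questions and answers. Bounds tailored to a particular game can be much stronger.

\section{Conclusion}

The loss of relative entropy controls both halves of the theory of sufficiency. Besides guaranteeing a universal recovery map, a small loss implies that the leaked information can be simulated by a universal measure-and-prepare channel. If two or more outputs have small loss, then such a channel nearly preserves the input itself. For inputs without a quantum reference system, these statements hold on all separable Hilbert spaces, with optimal constants.

We leave two questions open. The first is whether the ensemble in Lemma~\ref{lem_ensemble} admits an explicit construction. The second is whether $\MD(\rho\|\cF(\rho))$ in~\eqref{eq_intro2} can be replaced by the loss $\Delta_{\cM}(\rho)$ of a single measurement $\cM$. In finite dimensions, this would strengthen Theorem~\ref{thm_broadcast} by virtue of~\eqref{eq_recovery}.

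\appendix
\section{Proof of Proposition~\ref{prop_limits}}\label{app_limits}

Let $\phi$ be a Haar-random pure state on $\mathbb C^d$, regarded as a projector. Let $\Pi_n$ be the projector onto the symmetric subspace of $n$ copies, which has rank $d[n]=\binom{d+n-1}n$. The average of $\phi^{\otimes(n+m)}$ is $\Pi_{n+m}/d[n+m]$, and $\Pi_{n+m}\leq\Pi_n\otimes\id$. Hence every measure-and-prepare channel $\cE$ from $n$ to $m$ copies satisfies
\begin{align}\label{eq_estimation}
\mathbb E\,\tr\phi^{\otimes m}\cE(\phi^{\otimes n})\leq\frac{d[n]}{d[n+m]}\ .
\end{align}

\emph{Part 1.} Let $\cV$ be the identity on $(\mathbb C^d)^{\otimes k}$, and take $\sigma=\Pi_k/d[k]$ and $\rho=\phi^{\otimes k}$. As $d\to\infty$, each of the $k$ losses equals $\log(d[k]/d)=(k-1)\log d+O(1)$. For any $\cF$, inequality~\eqref{eq_estimation} provides a $\phi$ with $-2\log F(\rho,\cF(\rho))\geq k\log d-O(1)$. So the factor $k-1$ cannot be increased. For Theorem~\ref{thm_leak}, take $k=2$ and use~\eqref{eq_estimation} with $n=2$ and $m=1$. The loss is $\log\frac{d+1}2$, while $-2\log F\geq\log\frac{d+2}3$ for some $\phi$.

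\emph{Part 2.} Let $\cV$ be given by the isometry $\ket0\mapsto\ket{00}$, $\ket1\mapsto\sqrt{1-\eta}\,\ket{10}+\sqrt\eta\,\ket{01}$, and take
\begin{align}
\sigma=\tfrac12\id\ ,\qquad\rho=\rho_\theta=\tfrac12\id+\tfrac14\bigl(\mathrm e^{-\ci\theta}\ket0\!\bra1+\mathrm e^{\ci\theta}\ket1\!\bra0\bigr)\ .
\end{align}
All estimates below are for $\eta\to0$, uniformly in $\theta$. The loss at $B$ is smooth near $\eta=0$ and vanishes there, so it is $O(\eta)$. Suppose that the stronger inequality held. Then $\cE(\sigma)=\sigma_C$, and $\tau=\cE(\rho)$ would satisfy $D(\rho_C\|\tau)=O(\eta)$, where $\rho_C=\cN_C(\rho)$ and $\sigma_C=\cN_C(\sigma)$.

Since $\tau\leq2\sigma_C$, the smaller eigenvalue of $\tau$ is at most $\eta$. The smaller eigenvalue of $\rho_C$ is $\lambda=\frac7{16}\eta+O(\eta^2)$, so the entropy of $\rho_C$ is $\lambda\log\frac1\eta+O(\eta)$. Let $s$ be the sine of the angle between the two corresponding eigenvectors. Then
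\begin{align}
D(\rho_C\|\tau)\geq\bigl(\lambda+(1-2\lambda)s^2\bigr)\log\tfrac1\eta-\lambda\log\tfrac1\eta-O(\eta)\ .
\end{align}
Thus $s=o(\sqrt\eta)$, and hence $\norm{\tau-\rho_C}_1=o(\sqrt\eta)$. Averaging against $\mathrm e^{\ci\theta}$ gives $\bra0\cE(\ket0\!\bra1)\ket1=(1+o(1))\sqrt\eta$.

On the other hand, suppose that $\cE$ measures $M$ and prepares $\tau_z$. We have $|\bra1M_z\ket0|\leq p_z:=\frac12\tr M_z$, and therefore
\begin{align}
\bigl|\bra0\cE(\ket0\!\bra1)\ket1\bigr|\leq\sum_zp_z\sqrt{\bra1\tau_z\ket1}\leq\sqrt{\bra1\sigma_C\ket1}=\sqrt{\eta/2}\ .
\end{align}
This is a contradiction for small $\eta$.

\emph{Part 3.} We use the example of~\cite{CSW}. Let $\rho_{RBC}$ be maximally mixed on the antisymmetric subspace of $n+2$ copies of $\mathbb C^{2n+2}$, where $R$ and $C$ hold one copy each. Let $\sigma=\rho_{BC}$ and let $\cV$ be the identity. The loss for the pair $(\rho_{RBC},\rho_R\otimes\sigma)$ is
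\begin{align}
I(R:C|B)=2\log\frac{n+2}{n+1}\ ,
\end{align}
which tends to zero. The state $\rho_{RC}$ passes the test for antisymmetry with certainty, whereas a separable state passes it with probability at most $\frac12$. So the remainder term is at least $\log2$ for every $\cE$.

\emph{Part 4.} Consider the states $\rho_\phi=\frac1L\bigoplus_{l=1}^L\phi^{\otimes2^l}$. Let $\cV$ measure $l$ and give half of the copies to each output. Both outputs are then in the state $\frac1L\bigoplus_{l=0}^{L-1}\phi^{\otimes2^l}$. Keeping the blocks with $l\geq1$, and replacing the block $l=0$ by a fixed state, recovers $\rho_\phi$ with error at most $1/L$.

Now test whether the first copy in the occupied block is $\phi$. Both $\rho_\phi$ and $\cN_C(\rho_\phi)$ pass with certainty. By~\eqref{eq_estimation} with $m=1$, the output of any measure-and-prepare channel passes with average probability at most $(2^L+1)/(2^L+d)$. This also bounds the average squared fidelity. Choosing first $L$ and then $d$ large completes the proof.\qed

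\end{document}
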